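# LOGSPLINE RESPONSE MODELS WHEN ONLY THE DISTRIBUTION FUNCTION IS SMOOTH

Claude

*Autonomous unpublished manuscript*

Let a response have a density $f(y|x)$ that is bounded away from zero and infinity on the unit square, and suppose that its distribution function $F(y|x)$ has smoothness $p$ in the input $x$. Linear smoothers then estimate $F$ at the optimal rate $n^{-p/(2p+1)}$, however rough $f$ is in $y$. We ask whether maximum likelihood in a tensor-product logspline model does the same. If $f$ satisfies a Hölder condition in $y$ with exponent $t\in[0,1]$, and the splines in $x$ have order $r>\max(p,1)$, the best rate obtainable by tuning the numbers of knots is exactly $n^{-\rho}$, where
$$\frac1\rho=2+\frac1p+\frac{1-t}{(1+t)\min(r,\,p+1,\,2p)}.$$
Thus the estimate is rate optimal if and only if $t=1$. The same holds for quantiles. The loss comes from an approximation error that grows as knots are added in the $y$ direction, and we determine its order for all numbers of knots.

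*AMS subject classifications.* Primary 62G05; secondary 62G20, 41A15.

*Key words and phrases.* Conditional distribution function, conditional quantiles, B-splines, information projection, rates of convergence.

## 1. Discussion of results.

Let $x_1,\dots,x_n$ be fixed points of $[0,1]$, with empirical distribution $\mu$. Let $Y_1,\dots,Y_n$ be independent, with $Y_i$ having density $f(\cdot|x_i)$ on $[0,1]$. Write $F(\cdot|x)$ and $Q(\cdot|x)$ for the distribution and quantile functions of $f(\cdot|x)$.

We use the doubly flexible model of Stone (1991). Let $\mathscr H$ and $\mathscr S$ be spaces of splines on $[0,1]$ with simple knots, of fixed orders $r\ge1$ and $q\ge1$ (degrees $r-1$ and $q-1$). Let $H_1,\dots,H_J$ and $B_1,\dots,B_K$ be their B-spline bases, where $K\ge2$. For a $J\times K$ array $\beta$, put
$$\tau_\beta(x,y)=\sum_{j,k}\beta_{jk}H_j(x)B_k(y),\qquad f_\beta(y|x)=\frac{\exp\tau_\beta(x,y)}{\int\exp\tau_\beta(x,y')\,dy'}.$$
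The parameter space $\mathscr B$ consists of the arrays with zero row sums. Let $\hat\beta$ maximize $\sum_i\log f_\beta(Y_i|x_i)$ over $\mathscr B$, with $\hat\beta=0$ if there is no maximum. Let $\beta^*$ be the unique maximizer of the expectation of this sum. The resulting functions are denoted by $\hat f,\hat F,\hat Q$ and $f^*,F^*$.

The knots are nonrandom and may depend on $n$. We assume that in each space the ratio of the longest to the shortest knot interval is at most a constant $C_0$, that
$$C_0^{-1}\int h^2\,dx\le\int h^2\,d\mu\le C_0\int h^2\,dx,\qquad h\in\mathscr H,\tag{1}$$
and that
$$JK\log n=o(n).\tag{2}$$
The first two assumptions are Stone's. In place of (2), he requires $JK=o(n^{1/2-\varepsilon})$.

Stone showed that $\hat F$ and $\hat Q$ converge at the rate $n^{-p_1/(2p_1+1)}$ if $\log f$ has smoothness $p_1>\frac12$ in $x$ and $p_2>2p_1/(2p_1-1)$ in $y$. He remarked that a different estimate, obtained by regressing the indicators of $\{Y_i\le y\}$ on the inputs, needs only the smoothness of $F(y|x)$ in $x$. Is a different estimate really needed? That is, how does the logspline estimate perform when smoothness is imposed on the function being estimated?

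Let $p>0$, let $p_0$ be the largest integer strictly below $p$, and set
$$|G|_p=\sup_{x\ne x'}\frac{|G^{(p_0)}(x)-G^{(p_0)}(x')|}{|x-x'|^{p-p_0}}.$$
Given $0\le t\le1$ and $L>1$, let $\mathscr F$ consist of the continuous conditional densities such that, for all $x,y,y'$,
$$L^{-1}\le f\le L,\qquad |F(y|\cdot)|_p\le L,\qquad |f(y|x)-f(y'|x)|\le L|y-y'|^t.\tag{3}$$
When $t=0$ the last condition is vacuous. Define
$$R_n(f,x)=\Big\{E\sup_y[\hat F(y|x)-F(y|x)]^2\Big\}^{1/2},\qquad R_n=\sup_{f\in\mathscr F}\sup_xR_n(f,x).\tag{4}$$
The quantity $\sup_u|\hat Q(u|x)-Q(u|x)|$ lies between $L^{-1}$ and $L$ times $\sup_y|\hat F(y|x)-F(y|x)|$, so all the rates below for $\hat F$ also apply to $\hat Q$. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ depending only on $p,t,q,r,L,C_0$, and $A\asymp B$ if also $B\lesssim A$.

The optimal rate for the risk (4) is $n^{-p/(2p+1)}$, whatever the value of $t$. Indeed, for $r>p$ the least squares fit of the indicators in $\mathscr H$ has bias $O(J^{-p})$. By symmetrization and Doob's inequality, its random part contributes $O(\sqrt{J/n})$. The usual two-point argument, applied to densities $1+\alpha(x)(2y-1)$, gives the matching lower bound [compare Stone (1980)].

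Set
$$\kappa=\min\big(K,J^{p/(1+t)}\big),\qquad m=\min(r,\,p+1,\,2p)$$
and
$$b=J^{-\min(p,r)}+K^{-(1+t)}+\kappa^{-2t}\Big(\frac{\kappa^{(1+t)/p}}{J}\Big)^m,\tag{5}$$
where the last term is omitted if $r=1$. In Sections 3–5 we prove that if $r>p$ or $r=1$, then, for large $n$,
$$\sup_{f\in\mathscr F}\ \sup_{x,y}|F^*(y|x)-F(y|x)|\asymp b\tag{6}$$
and
$$b+\sqrt{J/n}\ \lesssim\ R_n\ \lesssim\ b+\sqrt{J/n}+JK/n.\tag{7}$$
The lower bounds hold for every $r$.

To find the best rate, let $r\ge2$ and define $\rho$ by
$$\frac1\rho=2+\frac1p+\frac{1-t}{(1+t)m}.\tag{8}$$
Let $\varepsilon\le1$ be the largest of $\sqrt{J/n}$ and the three terms in (5), so that $\kappa^{-(1+t)}\le\varepsilon$. Put $s=m/p-2t/(1+t)$. If $s\ge0$, the third term in (5) is at least $\varepsilon^{-s}J^{-m}$. If $s<0$, then $m=r<p$, and the first term is at least this large. In both cases $J\ge\varepsilon^{-(1+s)/m}$, so $n\ge J\varepsilon^{-2}\ge\varepsilon^{-1/\rho}$. Hence $R_n\gtrsim n^{-\rho}$ for every admissible choice of knots.

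Conversely, if also $r>p$, then (7) gives
$$R_n\asymp n^{-\rho}\quad\text{for}\quad J\asymp n^{1-2\rho},\quad K\asymp n^{\rho/(1+t)}.\tag{9}$$
For this choice $JK/n\lesssim n^{-\rho}$, so (2) holds. There are three consequences.

First, if $t=1$ and $r>p$, the logspline estimate attains the optimal rate. One may take $J\asymp n^{1/(2p+1)}$ and any $K$ with $J^{p/2}\lesssim K\lesssim J^p$. This is so although $\log f$ need only have smoothness $p/2$ in $x$.

Second, if $t<1$ and $r\ge2$, no admissible choice of knots attains the optimal rate. For cubic splines with $p=2$ and $t=0$, the best rate is $n^{-6/17}$ rather than $n^{-2/5}$. If $t=0$ and $K\gtrsim J^p$, as the first two terms of (5) would suggest, then $R_n$ does not even tend to zero.

Third, for piecewise constants in $x$ the best rate is $n^{-\sigma/(2\sigma+1)}$, where $\sigma=\min(p,1)$. When $t=0$, they therefore beat splines of every higher order exactly when $p<(1+\sqrt5)/2$.

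The third term in (5) has a simple informal explanation. Let $f=1+\alpha(x)\chi(y)$, where $\chi$ oscillates rapidly on $[0,\frac12]$ and vanishes elsewhere. Integration in $y$ divides $\alpha$ by the frequency of $\chi$, so (3) allows $\alpha$ to vary quickly. But $\log f=\alpha\chi-\frac12\alpha^2\chi^2+\cdots$, and $\chi^2$ does not average to zero. The fit must therefore approximate $\alpha^2$ from $\mathscr H$, and the resulting error survives integration in $y$. When $r=1$ the space $\mathscr H$ is closed under multiplication, and the effect disappears.

Earlier theory for logspline and related models bounds the approximation error through the smoothness of $\log f$; see Stone (1989, 1990, 1991, 1994), Barron and Sheu (1991), Mâsse and Truong (1999) and Huang (2001). That route cannot give the optimal rate here. The densities $1+ck^{-t}\sin(k^{(1+t)/p}x)\sin(2\pi ky)$ show that $p_1$ cannot be taken larger than $pt/(1+t)$. This is below $p$ even if $t$ is allowed to exceed one. Smoothness assumptions on $F$ itself are usual for local smoothers [Hall, Wolff and Yao (1999); Pic, Dombry, Naveau and Taillardat (2023)]. They are also usual for spline fits made separately at each threshold $y$, for which Cattaneo, Feng and Shigida (2024) give a uniform theory. Those methods do not fit a density by likelihood.

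Our question is a conditional relative of the plug-in problem of Bickel and Ritov (2003). Without an input variable, logspline estimates of distribution functions and other smooth functionals behave well [Stone (1990); Hou, Zhao, Li and van der Laan (2026)]. Maximum likelihood is known to lose accuracy over classes of large entropy [Birgé and Massart (1993); Bilodeau, Foster and Roy (2023)] and through the sampling bias caused by many parameters [Portnoy (1988); Lin, Su, Mou, Ding and Wainwright (2024)]. The loss in (6) is of another kind, since it is already present in $F^*$. We know of no earlier form of (6) or (8).

We do not treat penalized fits or data-dependent knots, and we make no claim about the sharpness of the term $JK/n$ in (7). For $2\le r\le p$ only the lower bounds are proved.

## 2. Likelihood equations.

The symbol $\|\cdot\|$ denotes the supremum norm of a function, vector or $J\times K$ array. Absolute values and inequalities for arrays are entrywise. For functions of $y$, put
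$$\langle\phi,u\rangle=\int_0^1\phi u,\qquad \|u\|_*=\sup_y\Big|\int_0^yu\Big|,\qquad \Omega(\phi,h)=\sup_{0<\delta\le h}\int_0^{1-\delta}|\phi(y+\delta)-\phi(y)|\,dy.$$

We use the following standard properties of B-splines [de Boor (1978)]. They are nonnegative, sum to one, and are supported on at most $q$ adjacent knot intervals. The partial sums $s_k=B_1+\dots+B_k$ are nonincreasing. If $s=\sum\theta_kB_k$ and $I$ is a knot interval, then
$$\max\{|\theta_k|:B_k\not\equiv0\text{ on }I\}\asymp\sup_I|s|\asymp K\int_I|s|.\tag{10}$$
Thus $\|s\|\asymp\|\theta\|$ and $K\int s^2\asymp\sum\theta_k^2$. The analogous facts hold for $\mathscr H$, and (1) shows that its knot intervals have $\mu$-measure $O(1/J)$.

Given $\phi$, take $\theta_k$ to be its average over the support of $B_k$. Then $\int|\phi-s|\lesssim\Omega(\phi,1/K)$. Also $\|\phi-s\|\lesssim AK^{-t'}$ if $\phi$ has Hölder exponent $t'\le1$ and constant $A$. The first bound gives
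$$|\langle\phi,u\rangle|\lesssim\Omega(\phi,1/K)\|u\|\quad\text{and}\quad\|u\|_*\lesssim\|u\|/K\qquad\text{if }u\perp\mathscr S.\tag{11}$$

If a symmetric banded matrix $\mathbf G$ has its eigenvalues in $[c,C]$, with $c>0$, the entries of $\mathbf G^{-1}$ decay exponentially away from the diagonal [Demko, Moss and Smith (1984)]. This follows from $\mathbf G^{-1}=C^{-1}\sum_l(\mathbf I-\mathbf G/C)^l$. The same series applies to double indices, and to the spectral norms of the blocks of a block banded matrix.

Let $P$ be the $L_2(\mu)$ projection onto $\mathscr H$, and let $\Pi$ be the $L_2(dy)$ projection onto $\mathscr S$. For a given point $x_0$ and fixed $d\ge0$, put
$$\|\alpha\|_{(d)}=\sup_x\frac{|\alpha(x)|}{(1+J|x-x_0|)^d}.$$
The decay of the inverse Gram matrices gives
$$\|P\alpha\|_{(d)}\lesssim\|\alpha\|_{(d)},\qquad\|\Pi\phi\|\lesssim\|\phi\|.\tag{12}$$
If $r>p$, Taylor's theorem then yields $\|\alpha-P\alpha\|\lesssim J^{-p}|\alpha|_p$.

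For a function $u$ on the square, define
$$\mathbf M(u)_{jk}=JK\iint H_j(x)B_k(y)u(x,y)\,dy\,d\mu(x),\qquad \hat{\mathbf M}_{jk}=\frac{JK}n\sum_iH_j(x_i)B_k(Y_i).$$
Then $\|\mathbf M(u)\|\lesssim\|u\|$, and $\mathbf M(u)\in\mathscr B$ if $\int u\,dy\equiv0$. By strict concavity, $\beta^*$ and the maximum likelihood estimate are characterized by
$$\mathbf M(f^*)=\mathbf M(f),\qquad\mathbf M(\hat f)=\hat{\mathbf M}.\tag{13}$$

Put $W_\beta u=f_\beta\,(u-\int uf_\beta\,dy)$. The derivative of $f_\beta$ in the direction $\theta$ is $W_\beta\tau_\theta$, and that of $\mathbf M(f_\beta)$ is $\mathbf A_\beta\theta=\mathbf M(W_\beta\tau_\theta)$. Here $\mathbf A_\beta$ is a symmetric $JK\times JK$ matrix that annihilates $\mathscr B^\perp$. Let $\mathbf E$ be the orthogonal projection onto $\mathscr B^\perp$. Its entries are $1/K$ for $j=j'$ and zero otherwise.

Call a $JK\times JK$ matrix *localized* if its entries are bounded in absolute value by
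$$Ce^{-c|j-j'|}\big(e^{-c|k-k'|}+K^{-1}\big).$$
Such matrices have bounded absolute row and column sums, and a product of two of them is localized. In the next three lemmas, constants may also depend on a given number $M$.

**LEMMA 1.** *If $\|\beta\|\le M$, then $\mathbf N_\beta=(\mathbf A_\beta+\mathbf E)^{-1}$ is localized and inverts $\mathbf A_\beta$ on $\mathscr B$. The same is true when $\mathbf A_\beta$ is replaced by an average of such matrices. If also $\|\beta'\|\le M$, then $\mathbf A_\beta-\mathbf A_{\beta'}$ and $\mathbf N_\beta-\mathbf N_{\beta'}$ are $\|\beta-\beta'\|$ times localized matrices.*

PROOF. For $\theta\in\mathscr B$, (1) and (10) give
$$\theta^{\mathsf T}\mathbf A_\beta\theta=JK\int\min_c\int(\tau_\theta-c)^2f_\beta\,dy\,d\mu\asymp J\int\sum_k\Big(\sum_j\theta_{jk}H_j\Big)^2d\mu\asymp\sum_{j,k}\theta_{jk}^2.$$
So the eigenvalues of $\mathbf A_\beta+\mathbf E$ are of order one. This matrix is banded in $j$, so the $K\times K$ blocks of $\mathbf N=\mathbf N_\beta$ have spectral norms $O(e^{-c|j-j'|})$.

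Write $\mathbf A_\beta+\mathbf E=\mathbf G-\mathbf U$, where $\mathbf G\theta=\mathbf M(f_\beta\tau_\theta)$. The matrix $\mathbf G$ is banded in both indices and has eigenvalues of order one, so $\mathbf G^{-1}$ is localized. The matrix $\mathbf U$ is banded in $j$ and has entries $O(1/K)$. Its rows and columns therefore have Euclidean norm $O(K^{-1/2})$, and the entries of $\mathbf{UNU}$ are $O(e^{-c|j-j'|}/K)$. Now use
$$\mathbf N=\mathbf G^{-1}+\mathbf G^{-1}(\mathbf U+\mathbf{UNU})\mathbf G^{-1}.$$
All the properties just used are preserved by averaging.

The last assertion follows from $\|f_\beta-f_{\beta'}\|\lesssim\|\beta-\beta'\|$ and $\mathbf N_\beta-\mathbf N_{\beta'}=\mathbf N_\beta(\mathbf A_{\beta'}-\mathbf A_\beta)\mathbf N_{\beta'}$. □

**LEMMA 2.** *There are a $\delta_0>0$ and a localized matrix $\mathbf D$ with the following property. If $\beta,\xi\in\mathscr B$, $\|\beta\|\le M$ and $\|\xi\|\le\delta_0$, then $\mathbf M(f_{\beta+\theta})=\mathbf M(f_\beta)+\xi$ has a solution $\theta\in\mathscr B$, and $|\theta|\le\mathbf D|\xi|$.*

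PROOF. The map $\theta\mapsto\theta+\mathbf N_\beta[\xi-\mathbf M(f_{\beta+\theta}-f_\beta)]$ sends $0$ to $\mathbf N_\beta\xi$. By Lemma 1, its derivative on $\mathscr B$ has operator norm $O(\|\theta\|)$ for the supremum norm. It is therefore a contraction of a small ball when $\delta_0$ is small. The fixed point satisfies $(\int_0^1\mathbf A_{\beta+s\theta}\,ds)\theta=\xi$, and Lemma 1 gives the bound. □

We also need the projection in $y$ alone. For a function $\phi$, call $(K\langle B_k,\phi\rangle)_k$ its moment vector. Let $\mathscr V(M)$ be the convex set of moment vectors of functions with $M^{-1}\le\phi\le M$. For such a $\phi$, the functional $\int(e^g-g\phi)$ is strictly convex and coercive on $\mathscr S$. Its minimizer is the unique $g\in\mathscr S$ for which $e^g$ and $\phi$ have the same moment vector $\mathbf v$. Write $g=\Psi(\mathbf v)$.

**LEMMA 3.** *On $\mathscr V(M)$, the map $\Psi$ and its derivatives of each fixed order are bounded with respect to the supremum norms. Moreover, $\|g-\log\phi\|\lesssim\inf_{s\in\mathscr S}\|s-\log\phi\|$.*

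PROOF. We use exponential weights, a device familiar from finite element analysis. Write $g=\sum\theta_kB_k$, fix $k_0$, and set $w_k=e^{-\delta|k-k_0|}$ and $s=\sum w_k\theta_kB_k$. For a knot interval $I$, let $g_I=\sup_I|g|$, and let $w_I$ be the weight of some B-spline that is nonzero on $I$.

By (10), $|s-w_Ig|\lesssim\delta w_Ig_I$ on $I$. The moment equations give $\int_I(e^g+\phi)\lesssim1/K$. Also $g(e^g-\phi)\ge|g|/M-C$ pointwise. Therefore
$$0=K\int s(e^g-\phi)\ge\sum_Iw_I\big[(c-C\delta)g_I-C\big].$$
A small fixed $\delta$ gives $\sum w_Ig_I\lesssim1$, so $|\theta_{k_0}|\lesssim1$. Thus $\Psi$ is bounded.

The map from $\theta$ to the moment vector of $e^g$ has bounded derivatives of each order when $\|\theta\|$ is bounded. Its Jacobian is banded with eigenvalues of order one, so the inverse Jacobian has bounded absolute row sums. Implicit differentiation now bounds the derivatives of $\Psi$. For the last assertion, take a best approximation $s$ and apply the mean value theorem between the moment vectors of $\phi$ and $e^s$, which lie in $\mathscr V(M^2)$. □

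## 3. Approximation error.

**THEOREM 1.** *Suppose that $r>p$ or $r=1$, and let $f\in\mathscr F$. Then $\|F^*-F\|\lesssim b$. There is also a constant $c_0>0$ such that $\|\beta^*\|\lesssim1$ whenever $b\le c_0$.*

The proof rests on the fact that weighted averages over $y$ of the log-density are smoother in $x$ than the log-density itself. This is established in Lemmas 5–7. Until the proof of the theorem, assume that $r>p$ and $r\ge2$.

Put
$$a=\kappa^{-t},\qquad\omega=\kappa^{(1+t)/p},\qquad\eta=\omega/J,\qquad\Lambda=\kappa^{1-t},\qquad\gamma=\frac{\sigma t}{1+t}.$$
The third term of (5) is $a^2\eta^m$. We have $\eta\le1$, with equality if $\kappa<K$. Also $p\le m\le p+\sigma$ and
$$a\omega^p=\kappa,\qquad a^2\omega^p=\Lambda\ge1,\qquad a^2\eta^p=\Lambda J^{-p}.\tag{14}$$

Define the seminorm $[\phi]=\Omega(\phi,1/\kappa)/a$. It satisfies
$$[\phi\psi]\le\|\phi\|[\psi]+\|\psi\|[\phi],\qquad[\phi]\le2\|\phi\|/a,$$
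and $[\phi]$ is at most $\Lambda^{-1}$ times the total variation of $\phi$. Averaging $\phi$ over $\lceil\kappa\rceil$ equal bins changes it by $O(a[\phi])$ in $L_1$ and produces a function of total variation $O(\Lambda[\phi])$. Integration by parts therefore gives
$$|\langle\phi,u\rangle|\lesssim\big(\|\phi\|+\Lambda[\phi]\big)\|u\|_*+a[\phi]\,\|u\|.\tag{15}$$

Write $f_x=f(\cdot|x)$, let $\mathbf v(x)$ be its moment vector, and put $g_x=\Psi(\mathbf v(x))$ and $\tilde f_x=\exp g_x$. Then $\tilde f$ is a conditional density, and $\mathbf M(\tilde f)=\mathbf M(f)$. By Lemma 3 and (11),
$$\|g_x-\log f_x\|\lesssim K^{-t},\qquad\|\tilde f_x-f_x\|_*\lesssim K^{-1-t},\qquad\|g_x\|+[g_x]\lesssim1.\tag{16}$$

**LEMMA 4.**

(a) $\|f_x-f_{x'}\|+\|g_x-g_{x'}\|\lesssim|x-x'|^\gamma$.

(b) *If $\kappa=K$, then $|\mathbf v|_p\lesssim K$ and $\|g_x-g_{x'}\|+[g_x-g_{x'}]\lesssim(\omega|x-x'|)^\sigma$.*

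(c) $\|g-Pg\|\lesssim a\eta^p$, *where $P$ acts on the variable $x$.*

PROOF. We use two standard facts about a bounded function $G$ from $[0,1]$ to a normed space with $|G|_p\lesssim\nu^p$, where $\nu\ge1$. Taylor's theorem on intervals of length $1/\nu$ shows that $G^{(j)}=O(\nu^j)$ for $j\le p_0$, so the increments of $G$ are $O((\nu|x-x'|)^\sigma)$. The chain rule then shows that composition with a map having bounded derivatives preserves the bound $|G|_p\lesssim\nu^p$.

(a) Comparing $f_x$ with a difference quotient of $F(\cdot|x)$ of step $\delta$ gives $\|f_x-f_{x'}\|\lesssim\delta^t+|x-x'|^\sigma/\delta$. Take $\delta=\frac12|x-x'|^{\sigma/(1+t)}$, and use Lemma 3 for $g$.

(b) Since $s_k$ is monotone with values in $[0,1]$, integration by parts in $y$ gives
$$\big|x\mapsto\langle s_k,f_x\rangle\big|_p\le L.\tag{17}$$
Hence $|\mathbf v|_p\lesssim K$, and so $|g|_p\lesssim K$ in the supremum norm. In the norm $\|\cdot\|+[\cdot]$, the function $x\mapsto g_x$ is bounded and has $|g|_p\lesssim K/a=\omega^p$. This gives the bound on its increments.

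(c) If $\kappa=K$, then $\|g-Pg\|\lesssim KJ^{-p}=a\eta^p$. Otherwise $\eta=1$. Let $\bar f_x$ be the average of $f_x$ over $\lceil\kappa\rceil$ equal bins. Then $\|g-\log\bar f\|\lesssim a$ and $|\log\bar f|_p\lesssim\kappa$, so $\|g-Pg\|\lesssim a+\kappa J^{-p}=2a$. □

In the next three lemmas, fix $x_0$ and a function $\phi$ with $\|\phi\|+[\phi]\le2$. Set
$$\psi=\phi\tilde f_{x_0},\qquad G(x)=\langle\psi,g_x\rangle,\qquad z=\omega|x-x_0|,\qquad I_h=\{x\in[0,1]:|x-x_0|\le h\}.$$
Let $h_0=c/\omega$, where $c\le\frac12$ is a small constant chosen in the proof of Lemma 6. The polynomials below have degrees bounded in terms of $p$ and $t$.

**LEMMA 5.** *For each $h\ge h_0$ there is a polynomial $T_h$ such that $|G-T_h|\lesssim\Lambda h^p$ on $I_h$.*

PROOF. If $t=0$, or if $h$ exceeds a positive constant, then $\Lambda h^p\gtrsim1$ and we take $T_h=0$.

Otherwise let $k=\lceil h^{-p/(1+t)}\rceil$, so that $k\lesssim\kappa$. Let $\bar f_x$ be the average of $f_x$ over $k$ equal bins, and let $\pi_x$ be its Taylor polynomial in $x$ about $x_0$, of degree $p_0$. For $x\in I_h$, (3) gives
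$$\|\bar f_x-\pi_x\|_*\lesssim h^p,\qquad\|\bar f_x-\pi_x\|\lesssim kh^p\lesssim k^{-t}.$$
The same bounds hold for $f_x-\bar f_x$. By (16), they also hold for $u_x=\tilde f_x-\pi_x$.

For small $h$, therefore, $\pi_x$ is bounded away from zero and infinity. It is a step function with fewer than $k$ jumps, each of size $O(k^{-t})$. Thus $[\pi_x]\lesssim k^{1-t}/\Lambda\lesssim1$, and hence $[\psi/\pi_x]\lesssim1$. Now
$$g_x=\log\pi_x+u_x/\pi_x+O(k^{-2t}),$$
and $ak^{-t}\lesssim k^{-2t}\lesssim\Lambda h^p$. By (15), $G(x)=\langle\psi,\log\pi_x\rangle+O(\Lambda h^p)$.

Finally, $\|\pi_x-\pi_{x_0}\|\lesssim k^{-t}+h^\gamma\lesssim h^\gamma$. Expand $\log\pi_x$ in powers of $\pi_x-\pi_{x_0}$ up to order $\lceil p/\gamma\rceil$. This gives a polynomial in $x$ with remainder $O(h^p)$. □

**LEMMA 6.** *If $\kappa=K$, then $T_{h_0}$ can be chosen so that*
$$|G(x)-T_{h_0}(x)|\lesssim|x-x_0|^p+[\phi]a^2z^p+a^2z^m,\qquad x\in I_{h_0}.$$

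PROOF. Let $\mathbf v^0$ be the Taylor polynomial of $\mathbf v$ about $x_0$, of degree $p_0$. Then $\|\mathbf v(x)-\mathbf v^0(x)\|\lesssim K|x-x_0|^p=az^p$. This difference is the moment vector of a spline of norm $O(az^p)$. Thus $\mathbf v^0(x)\in\mathscr V(2L)$ on $I_{h_0}$ if $c$ is small.

Put $g_x^0=\Psi(\mathbf v^0(x))$ and $u_x=\tilde f_x-\exp g^0_x$. By Lemma 3, $\|u_x\|\lesssim az^p$. The quantity $\langle s_k,u_x\rangle$ is the Taylor remainder of the function in (17), so it is $O(|x-x_0|^p)$. The indicator of any interval $[0,y]$ is within $O(1/K)$ of some $s_k$ in $L_1$. Hence $\|u_x\|_*\lesssim|x-x_0|^p$.

We have $g_x-g_x^0=u_x/\tilde f_x+O(a^2z^{2p})$, and Lemma 4(b) gives $[\psi/\tilde f_x]\lesssim[\phi]+z^\sigma$. By (14) and (15),
$$|G(x)-\langle\psi,g_x^0\rangle|\lesssim|x-x_0|^p+[\phi]a^2z^p+a^2z^{p+\sigma}.$$

It remains to approximate $g^0_x$ by a polynomial. On $I_{h_0}$, the polynomial $\mathbf v^0(x)-\mathbf v(x_0)$ has norm $O(a+\omega^{-\gamma})=O(\omega^{-\gamma})$. It vanishes at $x_0$, so Markov's inequality improves this bound to $O(\omega^{-\gamma}z)$. Expand $\Psi$ about $\mathbf v(x_0)$, with remainder of order $N=\lceil2p/\sigma\rceil\ge m$. The result is a polynomial in $x$, and the remainder is $O((\omega^{-\gamma}z)^N)=O(a^2z^m)$. □

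**LEMMA 7.** $|(G-PG)(x_0)|\lesssim J^{-p}+a^2\eta^m+[\phi]a^2\eta^p$.

PROOF. We lower the degrees by the dyadic comparison of Campanato (1964). Let $h_i=2^ih_0$, stopping at the first $h_i\ge1$, for which we take $T_{h_i}=0$. If $\kappa=K$, take $T_{h_0}$ from Lemma 6; it also satisfies the bound in Lemma 5.

By the equivalence of norms on polynomials of bounded degree, the coefficient of $(x-x_0)^j$ in $T_{h_i}-T_{h_{i+1}}$ is $O(\Lambda h_i^{p-j})$. For $j\ge r>p$, summation over the larger scales gives the same bound for the coefficient in $T_{h_i}$ itself.

Let $T$ be $T_{h_0}$ with its terms of degree $r$ or more in $x-x_0$ deleted. On $I_{h_0}$ we have $|T-T_{h_0}|\lesssim a^2z^r$. If $h_{i-1}<|x-x_0|\le h_i$, the coefficient bounds give
$$|G(x)-T(x)|\lesssim\sum_{i'\le i}\Lambda h_{i'}^p(h_i/h_{i'})^r\lesssim a^2z^r.$$
On $I_{h_0}$, use Lemma 6 if $\kappa=K$. Otherwise use Lemma 5 and $\eta=1$. Since $z=\eta J|x-x_0|$, in both cases
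$$\|G-T\|_{(r)}\lesssim J^{-p}+a^2\eta^m+[\phi]a^2\eta^p.$$
The result follows from (12), because $PT=T$. □

PROOF OF THEOREM 1. If $r=1$, then $f^*(\cdot|x)$ is the projection in $y$ of $(Pf)_x$, which is an average of densities satisfying (3). Lemma 3 and (11) give $\|\beta^*\|\lesssim1$ and $\|F^*-PF\|\lesssim K^{-1-t}$. Since $\|PF-F\|\lesssim J^{-\sigma}$, the theorem holds in this case.

Let $r\ge2$ and $\epsilon=a\eta^p$. Then $\epsilon^2\le a^2\eta^m\le b$. Since $\|F^*-F\|\le1$, we may assume that $b$, and hence $\epsilon$, is small.

The function $Pg$ is a tensor-product spline. By Lemma 4(c), normalizing $\exp Pg$ gives an $f_\beta$ with $\|\beta\|\lesssim1$ and $\|f_\beta-\tilde f\|\lesssim\epsilon$. Lemma 2 and (13) now give $\|\beta^*\|\lesssim1$. They also show that $\Delta=f^*-\tilde f$ satisfies
$$\|\Delta\|\lesssim\epsilon,\qquad\mathbf M(\Delta)=0,\qquad\textstyle\int\Delta_x\,dy=0.$$

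Fix $x_0$ and $\phi$ with $\|\phi\|+[\phi]\le1$. Put
$$\bar\phi=\phi-\langle\phi,\tilde f_{x_0}\rangle,\qquad\psi=\bar\phi\tilde f_{x_0},\qquad w_x=\tilde f_{x_0}/\tilde f_x-1,\qquad G(x)=\langle\psi,g_x\rangle.$$
Expanding the logarithm gives
$$V(x):=\langle\psi,\log(f_x^*/\tilde f_x)\rangle=\langle\phi,\Delta_x\rangle+U(x)+O(\epsilon^2),\qquad U(x)=\langle\bar\phi w_x,\Delta_x\rangle.$$
Since $\int\psi=0$, the normalizing constant of $f^*_x$ drops out of $V+G$, and so $V+G\in\mathscr H$. Thus $V=PV-(G-PG)$.

Moreover, $(P\Delta)_{x_0}\perp\mathscr S$. By (11), $\langle\phi,(P\Delta)_{x_0}\rangle=O([\phi]a\epsilon)$. Using $U(x_0)=0$, (12) and Lemma 7, we obtain
$$|\langle\phi,\Delta_{x_0}\rangle|\lesssim J^{-p}+a^2\eta^m+[\phi]a^2\eta^p+\|U\|_{(1)}.\tag{18}$$

We shall use (18) twice. By Lemma 4 and (16),
$$\|w_x\|+[w_x]\lesssim\eta^\sigma(1+J|x-x_0|),\qquad\|w_x\|\lesssim J^{-\gamma}(1+J|x-x_0|).\tag{19}$$
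Since $J^{-\gamma}\eta^\sigma\le\epsilon^{\sigma/p}$, it follows that $\|w_x\|\lesssim\epsilon^{\sigma/(2p)}(1+J|x-x_0|)$.

For $0<\lambda\le1$, the norm $\|\phi\|_\lambda=\|\phi\|+\lambda[\phi]$ is submultiplicative. Let $Z$ be the supremum of $|\langle\phi,\Delta_x\rangle|$ over all $x$ and all $\phi$ with $\|\phi\|_\lambda\le1$; it is finite. Applying (18) to $\lambda\phi$ and using (14), we get
$$Z\le C\lambda^{-1}a^2\eta^p+C\big(\epsilon^{\sigma/(2p)}+\lambda\big)Z,$$
where $C$ does not depend on $\lambda$. Taking $\lambda$ and $c_0$ to be small constants gives $Z\lesssim a^2\eta^p$.

Now let $\phi$ be half the indicator of $[0,y]$. Then $[\phi]a^2\eta^p\le J^{-p}$ by (14). By (19), $\|U\|_{(1)}\lesssim\eta^\sigma Z\lesssim a^2\eta^m$. So (18) yields $\|\Delta_{x_0}\|_*\lesssim J^{-p}+a^2\eta^m$. Together with (16), this proves the theorem. □

## 4. Estimation error.

**THEOREM 2.** *If $r>p$ or $r=1$, then $R_n\lesssim b+\sqrt{J/n}+JK/n$ for large $n$.*

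PROOF. We may assume that $b\le c_0$, so that $\|\beta^*\|\lesssim1$. By Theorem 1 it suffices to bound $\hat F-F^*$.

Let $\xi=\hat{\mathbf M}-\mathbf M(f)\in\mathscr B$. Each $\xi_{jk}$ is a sum of independent centered variables bounded by $JK/n$, and its variance is $O(JK/n)$. Thus $E\xi_{jk}^4\lesssim(JK/n)^2$. By Bernstein's inequality and (2),
$$\Pr(\|\xi\|>\delta)=o(n^{-A})\qquad\text{for all fixed }\delta,A>0.\tag{20}$$
We may therefore restrict attention to the event $\mathscr E=\{\|\xi\|\le\delta_0\}$.

On $\mathscr E$, Lemma 2 shows that the maximum likelihood estimate exists and that $\theta=\hat\beta-\beta^*$ satisfies $|\theta|\le\mathbf D|\xi|$. By Minkowski's inequality, $E[\tau_\theta(x,y)^4;\mathscr E]\lesssim(JK/n)^2$ for all $x$ and $y$.

Write $W=W_{\beta^*}$ and $\mathbf N=\mathbf N_{\beta^*}$. Taylor's theorem gives
$$\hat f-f^*=W\tau_\theta+S,\qquad|S|\lesssim\tau_\theta^2+\textstyle\int\tau_\theta^2\,dy.$$
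Applying $\mathbf M$ shows that $\theta=\mathbf N\xi-\mathbf N\mathbf M(S)$. Hence
$$\hat f-f^*=W\tau_{\mathbf N\xi}+S',\qquad S'=S-W\tau_{\mathbf N\mathbf M(S)}.$$
Each value $S'(x,y)$ is the integral of $S$ against a nonrandom signed measure of bounded total variation. By Minkowski's inequality again, $\int|S'(x,y)|\,dy$ has root mean square $O(JK/n)$ on $\mathscr E$.

For the linear term we use dyadic chaining, as in Lemma 21 of Stone (1991). Fix $x$, and for an interval $I$ put $Z(I)=\int_IW\tau_{\mathbf N\xi}(x,y)\,dy$. Then $Z(I)=\sum_{j,k}(\mathbf N\mathbf d)_{jk}\xi_{jk}$, where
$$d_{jk}=H_j(x)\int_If_x^*\big(B_k-\langle B_k,f_x^*\rangle\big)\,dy.$$
We have $\|\mathbf d\|\lesssim1/K$ and $\sum|d_{jk}|\lesssim|I|$. By Lemma 1, the same bounds hold for $\mathbf N\mathbf d$.

Thus $Z(I)$ is the centered sum of the independent variables $(JK/n)\tau_{\mathbf N\mathbf d}(x_i,Y_i)$. These are $O(J/n)$, and the sum of their expected absolute values is $O(|I|)$. Consequently,
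$$EZ(I)^4\lesssim(|I|J/n)^2\qquad\text{if }|I|\ge J/n.$$
The maximum of $|Z(I)|$ over dyadic intervals of length $2^{-l}\ge J/n$ therefore has $L_4$ norm $O(2^{-l/4}\sqrt{J/n})$.

Any interval $[0,y]$ is a union of at most one such interval of each length and a remainder of length $O(J/n)$. On $\mathscr E$ the integrand of $Z$ is bounded, so the remainder contributes $O(J/n)$. Summing over $l$ completes the proof. □

## 5. Lower bounds.

In this section $r$ is arbitrary. Part (b) of the next result shows that the loss of accuracy also occurs at a fixed density and a fixed input.

**THEOREM 3.** (a) *For large $n$, $\sup_{f\in\mathscr F}\|F^*-F\|\gtrsim b$ and $R_n\gtrsim b+\sqrt{J/n}$.*

(b) *For almost every $x_0$ and every positive sequence $c_n\to0$, there is an $f\in\mathscr F$, not depending on $n$, such that $R_n(f,x_0)\ge c_n(b+\sqrt{J/n})$ for infinitely many $n$.*

The bound for $\hat F$ cannot be deduced from that for $F^*$ by using Section 4, since $JK/n$ may exceed $b$. We instead take first and second differences of $E\hat F$ with respect to $f$.

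Fix $x_0$ and $y_0$. For $\xi\in\mathscr B$ with $\|\xi\|<\delta_0$, let $\beta(\xi)$ solve $\mathbf M(f_\beta)=\mathbf M(1)+\xi$, and put
$$\Phi(\xi)=\int_0^{y_0}f_{\beta(\xi)}(y|x_0)\,dy.$$
This function is smooth by the inverse function theorem. Given a nonnegative localized matrix $\mathbf D$ and a constant $c>0$, set
$$\zeta^\sharp(x,y)=\sum_{j,k}(\mathbf D|\zeta|)_{jk}H_j(x)\big[B_k(y)+K^{-1}\big],\qquad\zeta\in\mathscr B,$$
and
$$\mathscr I(h)=\int h(x_0,y)\,dy+J\iint e^{-cJ|x-x_0|}h(x,y)\,dy\,d\mu(x).$$

**LEMMA 8.** *For suitable $\mathbf D$ and $c$,*
$$|\Phi'_\xi(\zeta)-\Phi'_0(\zeta)|\lesssim\|\xi\|\,\mathscr I(\zeta^\sharp),\qquad|\Phi''_\xi(\zeta_1,\zeta_2)-\Phi''_0(\zeta_1,\zeta_2)|\lesssim\|\xi\|\,\mathscr I(\zeta_1^\sharp\zeta_2^\sharp),$$
*and $|\Phi''_0(\zeta_1,\zeta_2)|\lesssim\mathscr I(\zeta_1^\sharp\zeta_2^\sharp)$.*

PROOF. Let $\beta=\beta(\xi)$ and $\ell_\beta\zeta=\tau_{\mathbf N_\beta\zeta}-\int\tau_{\mathbf N_\beta\zeta}f_\beta\,dy$. Differentiating the equation for $\beta(\xi)$ twice shows that the first two derivatives of $\xi\mapsto f_{\beta(\xi)}$ are
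$$f_\beta\,\ell_\beta\zeta\qquad\text{and}\qquad S-f_\beta\,\ell_\beta\mathbf M(S),\quad\text{where }S=W_\beta(\ell_\beta\zeta_1\cdot\ell_\beta\zeta_2).\tag{21}$$
By Lemma 1, for a suitable $\mathbf D$,
$$|\ell_\beta\zeta|\lesssim\zeta^\sharp,\qquad|\ell_\beta\zeta-\ell_0\zeta|\lesssim\|\beta\|\zeta^\sharp.$$
For each $x$, the operators $W_\beta$ and $W_\beta-W_0$ have norms $O(1)$ and $O(\|\beta\|)$ on $L_1(dy)$. Also $\|f_\beta-1\|\lesssim\|\beta\|\lesssim\|\xi\|$.

Finally, for any $h$ we have $K^{-1}\sum_k|\mathbf M(h)_{jk}|\le J\iint H_j|h|\,dy\,d\mu$. Hence $\int\mathbf M(h)^\sharp(x_0,y)\,dy\lesssim\mathscr I(|h|)$ if $c$ is small. The assertions follow on replacing the occurrences of $\beta$ in (21) by $0$, one at a time. □

Let $\Gamma(f)$ denote either $F^*(y_0|x_0)$ or $E\hat F(y_0|x_0)$, computed under $f$. The next two lemmas hold for both meanings.

**LEMMA 9.** *Let $\delta>0$ be sufficiently small and let $n\ge n_0(\delta)$. Let $f_0$ be a conditional density with $\|f_0-1\|\le\delta$. Let $u_1=\alpha_1(x)\chi(y)$ and $u_2=\alpha_2(x)\chi(y)$, where $\|\alpha_1\|,\|\alpha_2\|\le\delta$, $\|\chi\|\le1$ and $\int\chi=0$. Put $h=P\alpha_1\cdot P\alpha_2$ and $\bar\chi=(\Pi\chi)^2-\int(\Pi\chi)^2$. Then*
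$$\Gamma(f_0+u_1)-\Gamma(f_0)=P\alpha_1(x_0)\int_0^{y_0}\Pi\chi+O\Big(\delta\|\alpha_1\|_{(r)}\int|\chi|\Big)\tag{22}$$
*and*
$$\begin{aligned}&\Gamma(f_0+u_1+u_2)-\Gamma(f_0+u_1)-\Gamma(f_0+u_2)+\Gamma(f_0)\\&\qquad=(h-Ph)(x_0)\int_0^{y_0}\bar\chi+O\big((\delta+K^{-1})\|\alpha_1\|_{(r)}\|\alpha_2\|_{(r)}\big).\end{aligned}\tag{23}$$
*The implied constants do not depend on $\delta$.*

PROOF. If $\int u\,dy\equiv0$, then $\ell_0\mathbf M(u)$ is a tensor-product spline with the same moments as $u$. It therefore equals $(P\otimes\Pi)u$. By (21), $\Phi'_0(\mathbf M(u_1))$ is the main term of (22), and
$$\Phi''_0(\mathbf M(u_1),\mathbf M(u_2))=h(x_0)\int_0^{y_0}\bar\chi-Ph(x_0)\int_0^{y_0}\Pi\bar\chi.$$
By (11) and (12), this agrees with the main term of (23) up to the stated error. It remains to compare the differences of $\Gamma$ with these derivatives.

Let $\xi_{i,y}\in\mathscr B$ have entries $(JK/n)H_j(x_i)[B_k(y)-\int B_k]$. Then $\hat{\mathbf M}-\mathbf M(1)=\sum_i\xi_{i,Y_i}$. For $\nu=1,2$, put $\zeta_{\nu i}=\int u_\nu(x_i,y)\xi_{i,y}\,dy$, so that $\mathbf M(u_\nu)=\sum_i\zeta_{\nu i}$. Since $\mathbf D$ is localized, direct summation gives
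$$\sum_i\int|u_\nu(x_i,y)|\,\xi_{i,y}^\sharp(x,\cdot)\,dy\lesssim\|\alpha_\nu\|_{(r)}(1+J|x-x_0|)^r\tag{24}$$
and, for some $c'>0$,
$$\mathscr I(\xi_{i,y}^\sharp)\lesssim(J/n)e^{-c'J|x_i-x_0|}.\tag{25}$$
Each single term of the sum in (24) satisfies the same bound with an extra factor $J/n$. Note also that $\mathscr I((1+J|x-x_0|)^{2r})\lesssim1$.

For $F^*$ we have $\Gamma(f)=\Phi(\mathbf M(f-1))$. Write the two differences as integrals of $\Phi'$ and $\Phi''$ at points of norm $O(\delta)$. Lemma 8, (24) and (25) then give the result.

For $E\hat F$, consider $f=f_0+s_1u_1+s_2u_2$ with $0\le s_1,s_2\le1$. Differentiating the product density of the sample gives
$$\frac{\partial^2\Gamma}{\partial s_1\partial s_2}=\sum_{i\ne i'}\iint u_1(x_i,y)u_2(x_{i'},y')\,E\big[\hat F(y_0|x_0)\mid Y_i=y,\,Y_{i'}=y'\big]\,dy\,dy'.$$
Let $\xi^-$ be the sum of $\xi_{l,Y_l}$ over $l\ne i,i'$. Its mean has norm $O(\delta)$. As in (20), $\|\xi^-\|\le C\delta$ except on an event of probability $o(n^{-A})$, which does not depend on $y$ or $y'$. Since $\|\alpha_\nu\|\le(1+J)^r\|\alpha_\nu\|_{(r)}$ and $A$ is arbitrary, the exceptional events make a negligible contribution.

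Outside that event, $\hat F(y_0|x_0)=\Phi(\xi^-+\xi_{i,y}+\xi_{i',y'})$. This equals
$$\int_0^1\!\!\int_0^1\Phi''_{\xi^-+v\xi_{i,y}+v'\xi_{i',y'}}(\xi_{i,y},\xi_{i',y'})\,dv\,dv'$$
plus terms that are free of $y$ or of $y'$. The latter terms integrate to zero because $\int\chi=0$.

By Lemma 8 and (24), replacing $\Phi''$ here by $\Phi''_0$ changes the whole sum by $O(\delta\|\alpha_1\|_{(r)}\|\alpha_2\|_{(r)})$. What remains is
$$\Phi''_0(\mathbf M(u_1),\mathbf M(u_2))-\sum_i\Phi''_0(\zeta_{1i},\zeta_{2i}).$$
By Lemma 8 and the remark after (25), the last sum is $O((J/n)\|\alpha_1\|_{(r)}\|\alpha_2\|_{(r)})$. Integration over $s_1$ and $s_2$ proves (23).

For (22), start from $\partial\Gamma/\partial s_1=\sum_i\int u_1(x_i,y)E[\hat F(y_0|x_0)\mid Y_i=y]\,dy$ and omit one observation instead of two. Replacing $\Phi'$ by $\Phi'_0$ costs at most $C\delta\sum_i\int|u_1(x_i,y)|\mathscr I(\xi_{i,y}^\sharp)\,dy$. By (25), this has the required order. □

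For a continuous $u$ with $\int u\,dy\equiv0$, let $\|u\|_{\mathscr F}$ be the sum of $\|u\|$, its Hölder constant of exponent $t$ in $y$, and $\sup_y|\int_0^yu(\cdot,y')\,dy'|_p$. Then $1+u\in\mathscr F$ if $\|u\|_{\mathscr F}\le1-1/L$.

Put $X(x)=J(x-x_0)$. Given $c_1>0$, call $x_0$ *regular* if $|P(X^r)(x_0)|\ge c_1$. Since $P$ reproduces polynomials of degree below $r$,
$$P(X^r)(x_0)=-J^r\big(x^r-P(x^r)\big)(x_0).$$
On each knot interval, the right side is, up to sign, a monic polynomial of degree $r$ in $Jx_0$. It is smaller than $c_1$ in absolute value only if $Jx_0$ is within $c_1^{1/r}$ of a root. So the points that are not regular have Lebesgue measure at most $2rc_1^{1/r}$.

**LEMMA 10.** *Given $c_1$, there are $\delta\in(0,1-1/L)$ and $c_2>0$ such that the following holds for large $n$. If $x_0$ is regular, $\|f_0-1\|\le\delta$ and $0<\lambda\le\delta$, then there are $y_0$ and $u$, with $\|u\|_{\mathscr F}\le\lambda$, such that $f=f_0+u$ satisfies*
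$$|\Gamma(f)-F(y_0|x_0)|\ge c_2\lambda^2b.$$

PROOF. We give one construction for each term of $b$. In each, a first or second difference of $\Gamma-F$ is large, so $\Gamma-F$ is large at one of the two or four densities involved. We take $\delta$ to be a small constant and put $\lambda'=c\delta^{r+1}\lambda$, with $c$ small.

*The term $K^{-1-t}$.* Fix a nonzero smooth function that is supported in $(0,1)$, bounded by one and orthogonal to the polynomials of degree below $q$. Let $\chi$ be its rescaling to a knot interval of $\mathscr S$. Then $\Pi\chi=0$ and $\int|\chi|\lesssim1/K$, while $|\int_0^{y_0}\chi|\gtrsim1/K$ for some $y_0$.

Take $\alpha_1\equiv\lambda'K^{-t}$, so that $\|u_1\|_{\mathscr F}\le\lambda$. Adding $u_1$ changes $F(y_0|x_0)$ by at least a constant times $\lambda'K^{-1-t}$. By (22), it changes $\Gamma$ by only $O(\delta\lambda'K^{-1-t})$. This settles the first term. Since $b\le3$, we may assume from now on that $K\ge1/\delta$.

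For the other terms, let $\chi_k(y)=\sin(4\pi ky)$ on $[0,\frac12]$ and $\chi_k=0$ elsewhere, where $k$ is a positive integer. Its Hölder constant is $O(k^t)$, and
$$\|\chi_k\|_*\lesssim1/k,\qquad\|\Pi\chi_k-\chi_k\|\lesssim k/K.$$
With $a$ and $\eta$ as in Section 3, define for $1\le l\le r$
$$a_l=a\eta^{\min(l,p)},\qquad A_l=a_l\Big(\frac{\sin\nu X}{\nu}\Big)^l,\qquad\nu=\begin{cases}\delta\eta,&l\le p,\\ \delta,&l>p.\end{cases}$$
Then $A_l(x_0)=0$. Using $a(\eta J)^p=\kappa$, we find that
$$\|A_l\|\le\delta^{-r}a,\quad|A_l|_p\lesssim\delta^{-r}\kappa,\quad\|A_l\|_{(r)}\le a_l,\quad\|A_l-a_lX^l\|_{(r+2)}\lesssim\delta^2a_l.\tag{26}$$
The definitions and (26) remain valid when $(a,\eta,\kappa)$ is replaced by $(1,1/J,1)$.

*The term $J^{-\min(p,r)}$.* With this replacement, take $\alpha_1=\lambda'A_r$, $\chi=\chi_1$ and $y_0=\frac14$. Then $\|u_1\|_{\mathscr F}\le\lambda$, and adding $u_1$ does not change $F(\cdot|x_0)$. By (12), (22) and (26), it changes $\Gamma$ by
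$$\lambda'J^{-\min(p,r)}\Big[\frac{P(X^r)(x_0)}{2\pi}+O(\delta)\Big].$$
This settles the second term. If $\kappa<1/\delta\le K$, then $J^{-p}\ge\delta^2$ and we are done. So assume that $\kappa\ge1/\delta$ and $r\ge2$.

*The term $a^2\eta^m$.* Take
$$\alpha_1=\lambda'A_1,\qquad\alpha_2=\lambda'A_{r-1},\qquad\chi=\chi_k\ \text{ with }k=\lceil\delta\kappa\rceil,\qquad y_0=\tfrac12.$$
By (26), both $\|u_1\|_{\mathscr F}$ and $\|u_2\|_{\mathscr F}$ are at most $C\lambda'\delta^{-r}(ak^t+\kappa/k)\le\lambda/2$.

Since $\min(1,p)+\min(r-1,p)=m$, we have $a_1a_{r-1}=a^2\eta^m$. The projection $P$ reproduces $X$ and $X^{r-1}$, so (12) and (26) give
$$\|h-\lambda'^2a^2\eta^mX^r\|_{(2r+4)}\lesssim\delta^2\lambda'^2a^2\eta^m.$$
Also $\int_0^{1/2}\bar\chi=\frac18+O(\delta)$. By (23), the second difference of $\Gamma$ is
$$\lambda'^2a^2\eta^m\Big[-\frac{P(X^r)(x_0)}8+O(\delta)\Big],$$
while that of $F$ is zero. □

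PROOF OF THEOREM 3. We first bound the variance from below. Let $\|f_0-1\|\le\delta$ and $K\ge1/\delta$. Take $\chi=\chi_1$ and $y_0=\frac14$, and let $\alpha_1$ be $\sqrt{J/n}$ times the sum of those $H_j$ that do not vanish at $x_0$. Then $P\alpha_1(x_0)=\sqrt{J/n}$. By (22), the expectations of $\hat F(y_0|x_0)$ under $f_0$ and $f_0+u_1$ differ by at least a constant times $\sqrt{J/n}$.

Under $f_0$, the likelihood ratio of these two laws has second moment at most $\exp(2\sum_i\alpha_1(x_i)^2)\lesssim1$. The Schwarz inequality therefore gives
$$R_n(f_0,x_0)^2\ge\operatorname{var}_{f_0}\hat F(y_0|x_0)\gtrsim J/n.\tag{27}$$
If $K<1/\delta$, then $b\gtrsim\sqrt{J/n}$ and (27) is not needed.

(a) Choose $c_1$ so small that regular points exist. Apply Lemma 10 with $f_0=1$ and $\lambda=\delta$, and apply (27) with $f_0=1$.

(b) By Fatou's lemma and the bound $2rc_1^{1/r}$, almost every $x_0$ is regular for infinitely many $n$, for some $c_1>0$. Fix such a point, and start from $f^{(0)}=1$.

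Suppose that $f^{(l-1)}$, $n_{l-1}$ and positive numbers $\delta_1,\dots,\delta_{l-1}$ have been chosen. Put $\lambda_l=2^{-l}\min(\delta,\delta_1,\dots,\delta_{l-1})$. Choose a large $n_l>n_{l-1}$ at which $x_0$ is regular and $c_2\lambda_l^2>\sqrt{c_{n_l}}$. Lemma 10 gives an $f^{(l)}$ with $\|f^{(l)}-f^{(l-1)}\|_{\mathscr F}\le\lambda_l$ such that, at sample size $n_l$ and some $y_0$,
$$|E\hat F(y_0|x_0)-F(y_0|x_0)|>\sqrt{c_{n_l}}\,b.$$
For fixed $n$, the left side is continuous in $f$ with respect to the supremum norm. So the inequality persists within some distance $\delta_l>0$ of $f^{(l)}$.

The limit $f$ of the $f^{(l)}$ satisfies $\|f-1\|_{\mathscr F}\le\delta$ and $\|f-f^{(l)}\|\le\delta_l$ for every $l$. Thus $f\in\mathscr F$. Together with (27), this gives $R_n(f,x_0)\gtrsim\sqrt{c_n}\,(b+\sqrt{J/n})$ along the sequence $n_l$, which implies (b). □

Equations (6) and (7) follow from Theorems 1–3.
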